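# Social Learning in Linear Bandits with Heterogeneous Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study social learning in stochastic linear bandits. Agents arrive one at a time, read the public history, and choose from a menu of feature vectors. Each agent adds $Z$ standard errors to the estimated reward of every item, where her optimism $Z$ is drawn from a fixed population. With two arms, a small share of optimists is known to be enough for learning. We determine the regret for $d$-dimensional linear rewards and adaptively chosen menus. If $Z$ has a Gaussian tail of variance $s^2$ and $d\ge2$, the worst-case regret is
$$T^{\min\left\{1,\ \frac12+\frac{d-1}{4s^2}\right\}+o(1)},$$
and for $s^2<(d-1)/2$ learning can fail forever. For a power-law tail of index $\alpha\ge2$ and $d\ge3$, the regret is $\Theta\big((d\log T)^{1+\alpha/4}\sqrt T\big)$. The Gaussian exponent also holds for linear Thompson sampling with any constant variance inflation $s^2$. In particular, exact posterior sampling has worst-case regret $\tilde\Theta(T^{3/4})$ in dimension two and $\tilde\Theta(T)$ in dimension three and above.

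## 1 Introduction

Bandit social learning models customers who read past reviews, choose a product, and leave a review of their own. Together they face a bandit problem, but none of them explores for the sake of the others. Whether the group learns depends on how its members react to uncertainty. Optimists try products with few reviews, and pessimists avoid them.

Banihashem et al. [5] analyzed this model for two arms. They showed that agents who stay within a bounded number of standard errors of the empirical means abandon the better arm with constant probability. They also showed that a few optimists prevent this. Suppose that each agent adds at least $\sqrt\eta$ standard errors with probability $q$, and that nobody deviates by more than $\sqrt{\eta_{\max}}$ standard errors. Then the regret is $O\big(Te^{-\Omega(\eta)}+\eta_{\max}/(q\Delta)\big)$, where $\Delta$ is the gap. They left open the extension to many arms with structured rewards.

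The most common structure is linear: products have $d$ features, and a review of one product is informative about the others. Here the known results concern either purely greedy agents [6, 10, 16] or algorithms whose optimism is tuned by a designer [1, 9, 17]. They do not determine the regret of a given population, whose optimism depends on neither the dimension nor the horizon. We solve this problem for menus chosen by an adaptive adversary, which is the standard worst-case model for linear bandits [1, 4].

**Main contributions.** Let $q(z)$ be the fraction of agents whose optimism is at least $z$. Proofs are in the appendix.

- We prove upper and lower bounds that apply to general populations. The cost of too little optimism is governed by $q(z)$ at $z\approx\sqrt{(d-1)\log T}$, and the constant $d-1$ is exact.
- For Gaussian tails we obtain the exact regret exponent. When $d\ge2$, no Gaussian population has regret $\tilde O(\sqrt T)$. Below the variance $(d-1)/2$, a single instance causes linear regret at all large horizons.
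- For power-law tails of index at least two, our bounds match up to constant factors in both $d$ and $T$. Among fixed populations with regret $\tilde O(\sqrt T)$, the best dependence on the dimension is $d^{3/2}$, attained by an inverse-square tail.
- We obtain the exact regret exponent of linear Thompson sampling for every constant inflation of the posterior.

**Technical challenges.** Suppose that the public estimate is wrong by $\beta$ standard errors. Only a fraction $q(\beta)$ of the agents is optimistic enough to overcome this error. An argument of Jin et al. [9], developed for randomized confidence radii, charges the regret of the other agents to these optimists at a cost of $q(\beta)^{-1/2}$.

For a Gaussian tail this cost is exponential in $\beta^2$, and $\beta^2$ is of order $\log T$. Constants in the confidence radius therefore become exponents of $T$. The standard bound $\beta^2\le d\log T+2\log(1/\delta)$ is too large. We replace $d$ by $d-1$, and we integrate over $\delta$ instead of setting $\delta=1/T$.

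The lower bound must reach the same constant with bounded actions. Our adversary offers items whose rewards are currently estimated without error. Each such item increases the public's confidence and does nothing to correct its mistake. We arrange that almost all of the standardized error lies in one coordinate and has the harmful sign. For heavy tails optimists are common, so we also offer a decoy that keeps them away from the underestimated item.

**Table 1.** Comparison with previous results. TS is Thompson sampling with the posterior covariance multiplied by $s^2$.

| Reference | Rewards | Agents | Regret |
|---|---|---|---|
| Banihashem et al. [5] | two arms | a share $q$ of optimists | $O(Te^{-\Omega(\eta)}+\eta_{\max}/(q\Delta))$ |
| Agrawal and Goyal [4] | linear | TS, $s^2\asymp d\log T$ | $\tilde O(d^{3/2}\sqrt T)$ |
| Hamidi and Bayati [8] | linear | TS, no inflation | linear for $e^{\Omega(d)}$ rounds |
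| **This paper** | linear, fixed $d\ge2$ | $Z\sim N(0,s^2)$, or TS | $\tilde\Theta\big(T^{\min\{1,\,1/2+(d-1)/(4s^2)\}}\big)$ |
| **This paper** | linear, $d\ge3$ | $q(z)\asymp z^{-\alpha}$, $\alpha\ge2$ | $\Theta\big((d\log T)^{1+\alpha/4}\sqrt T\big)$ |
| **This paper** | linear, fixed $d$ | $q(z)\asymp z^{-\alpha}$, $\alpha<2$ | $\tilde\Theta(T^{2/(2+\alpha)})$ |

### 1.1 Additional related work

**Myopic agents.** Slivkins et al. [16] characterize the finite reward structures on which greedy agents learn. With linear rewards, greedy agents learn when the menus are sufficiently random [6, 10]. We make no such assumption.

**Randomized exploration.** Viewed as an algorithm, our population follows the RandUCB rule of Vaswani et al. [17], who tune the law of $Z$ to the problem. Jin et al. [9] use a random radius to adapt to unknown sparsity. The general analyses of linear Thompson sampling inflate the covariance by order $d\log T$ [3, 4]. Inflation is unnecessary for Bayesian regret [15] and on smooth, strongly convex action sets [2]. Hamidi and Bayati [8] show that without it the regret can be linear for exponentially many rounds in $d$. Their menus are not adaptive, but their result does not address the rate in $T$ for fixed $d$.

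**Adaptive regression.** Lai and Wei [12] showed that least squares can be inconsistent under adaptive designs. Khamaru et al. [11] and Lattimore [13] proved that adaptivity can inflate the standardized error by a factor growing with $d$, and Chen et al. [7] ruled out scale-invariant self-normalized bounds for $d\ge2$. Our way of steering the estimate belongs to this family of constructions. What we add is the exact constant, with the sign and size of the bias controlled for all time. Our upper bound on the error is related to the condition-number bounds of Whitehouse et al. [18].

## 2 Problem definition

Fix an unknown $\theta_*\in\mathbb R^d$ with $\|\theta_*\|\le1$. The history is public and is summarized by
$$V_t=I+\sum_{i\le t}A_iA_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i\le t}A_iX_i,\qquad w_t(a)=\|a\|_{V_{t-1}^{-1}}.$$
We call $w_t(a)$ the standard error of $a$. A *population* is a distribution $P$ on $\mathbb R$. In each round $t$:

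1. The adversary, who knows $\theta_*$ and the history, chooses a nonempty finite menu $\mathcal A_t$ in the unit ball.
2. An agent arrives with optimism $Z_t\sim P$, drawn independently.
3. The agent chooses $A_t\in\arg\max_{a\in\mathcal A_t}\ \langle\hat\theta_{t-1},a\rangle+Z_tw_t(a)$, breaking ties by a fixed rule.
4. The reward $X_t=\langle\theta_*,A_t\rangle+\varepsilon_t$ is published, where $\varepsilon_t\sim N(0,1)$ is independent noise.

The quantity maximized in step 3 is the *index* of $a$. The regret is
$$R_T=\sum_{t\le T}\max_{a\in\mathcal A_t}\langle\theta_*,a-A_t\rangle,$$
and $R^*(T,d)$ is the supremum of $\mathbb E R_T$ over $\theta_*$ and the adversary.

We write $q(z)=\mathbb P(Z\ge z)$ and $Z^\pm=\max\{\pm Z,0\}$. Pessimists are allowed, provided that $m=\mathbb EZ^-$ is finite. Throughout, $T\ge\max\{3,d\}$ and $L=\log T$. The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$.

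### 2.1 The standardized error of least squares

Let $\beta_t=\|\hat\theta_t-\theta_*\|_{V_t}$ and $B=\max_{0\le t<T}\beta_t$. By Cauchy–Schwarz,
$$|\langle\hat\theta_{t-1}-\theta_*,a\rangle|\le\beta_{t-1}w_t(a)\qquad\text{for all }a.\tag{1}$$
The next two lemmas show that the worst-case size of $B^2$ is $(d-1)\log T$ to leading order.

**Lemma 1.** *For any rule that selects actions in the unit ball and any $x\ge0$, we have $\mathbb P(B>r(x))\le e^{-x}$, where*
$$r(x)^2=(1+1/L)\big((d-1)L+2x+3\log L+4\big).$$

Let $u_1,\dots,u_d$ be the standard basis.

**Lemma 2.** *Let $d\ge2$ and $\theta_*=\gamma u_d$ with $0<\gamma\le1/8$. There is an adversary that offers only singleton menus, in at most $C_d$ initial rounds followed by sweeps of $d-1$ rounds, with the following properties. After sweep $j$, let $y_j=\langle\theta_*-\hat\theta,u_d\rangle$ and $\lambda_j=1/(V^{-1})_{dd}$. For an absolute constant $p_0>0$:*

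*(i) For each $J\ge1$, with probability at least $p_0$, we have $y_J\in[\frac14,\frac58]$ and $\lambda_Jy_J^2\ge(d-1)\log J-C_d$.*

*(ii) With probability at least $p_0$, we have $y_j\in[\frac14,\frac58]$ for all $j$ and $\liminf_j\lambda_jy_j^2/\log j\ge d-1$.*

Here $\sqrt{\lambda_j}\,y_j$ is the number of standard errors by which the public underestimates the item $u_d$.

## 3 The regret of a population

Define
$$\Gamma_T=\sup_{z\ge1}\min\big\{z\sqrt{Tq(z)},\,Tq(z)\big\},\qquad \Psi_m(b)=\min\Big\{T,\ (b+m)\sqrt{dTL/q(b)}\Big\},$$
with $\Psi_m(b)=T$ if $q(b)=0$. The first quantity is the cost of excessive optimism. The second is the cost of waiting for optimists when the estimate is wrong by $b$ standard errors.

**Theorem 1.** *For every population and every instance,*
$$\mathbb ER_T\le2+12\sqrt d\,L\,(\Gamma_T+\sqrt T)+6\,\mathbb E\Psi_m(B).$$
*Moreover, $\mathbb E\Psi_m(B)\le\int_0^\infty e^{-x}\,\Psi_m(r(x))\,dx$.*

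Our main lower bound evaluates the tail at the same point, to leading order.

**Theorem 2.** *Let $d\ge2$, and let $T$ be large enough in terms of $d$ alone. For every population,*
$$R^*(T,d)\ge\frac cL\min\Big\{T,\sqrt{T/q(z_T)}\Big\},\qquad z_T=\sqrt{(d-1)L-C_d}.$$
*The menus have at most two items.*

**Gaussian tails.** We say that $P$ has a Gaussian tail of variance $s^2$ if $-\log q(z)=(1+o(1))z^2/(2s^2)$ as $z\to\infty$.

**Corollary 1.** *Fix $d\ge2$ and a population with a Gaussian tail of variance $s^2$. Then*
$$R^*(T,d)=T^{\min\left\{1,\ \frac12+\frac{d-1}{4s^2}\right\}+o(1)}.$$
*For $P=N(0,s^2)$, the factor $T^{o(1)}$ lies between two powers of $\log T$.*

The instance in Theorem 2 depends on $T$. Below the threshold $s^2=(d-1)/2$, one instance works for all horizons.

**Theorem 3.** *Suppose that $\mathbb E\exp((Z^+)^2/\kappa)<\infty$ for some $0<\kappa<d-1$. Then there are a parameter $\theta_*$ and an adversary such that $\liminf_{T\to\infty}R_T/T>0$ with probability at least $c$.*

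This failure requires a continuing supply of new feature vectors. With a finite catalogue, every population with a Gaussian tail learns.

**Proposition 1.** *Suppose that all menus are subsets of one fixed finite set, and that $P$ has a Gaussian tail of variance $s^2>0$. Then $\mathbb ER_T\le T^{\max\{1/2,\,1-s^2\}+o(1)}$.*

**Heavy tails.** For heavier tails, the constant in $z_T$ no longer affects the exponent. What matters is $\Gamma_T$ and the dependence on $d$.

**Theorem 4.** *The following bounds hold for every population.*

*(a) For all $d\ge1$, we have $R^*(T,d)\ge c\,(\sqrt T+\Gamma_T/\sqrt L)$.*

*(b) If $d\ge3$ and $T\ge\max\{C,(dL)^8\}$, then*
$$R^*(T,d)\ge c\,dL\sqrt{T/\bar q},\qquad \bar q=\max\big\{q(\sqrt{dL}/56),\,T^{-1/2}\big\}.$$

**Corollary 2.** *Suppose that $q(z)\asymp z^{-\alpha}$ for $z\ge1$. If $\alpha\ge2$, $d\ge3$ and $T\ge\max\{C,(dL)^{\max\{8,\alpha\}}\}$, then*
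$$R^*(T,d)=\Theta\big((d\log T)^{1+\alpha/4}\sqrt T\big),$$
*with constants depending only on the population. If $0<\alpha<2$ and $d$ is fixed, then $R^*(T,d)=\tilde\Theta(T^{2/(2+\alpha)})$.*

The inverse-square tail thus gives regret $\tilde O(d^{3/2}\sqrt T)$, and no other shape of tail improves on this.

**Corollary 3.** *If a fixed population satisfies $R^*(T,1)=\tilde O(\sqrt T)$, then $R^*(T,d)=\tilde\Omega(d^{3/2}\sqrt T)$ throughout the range of Theorem 4(b).*

Optimism tuned to $d$ and $T$ achieves $\tilde O(d\sqrt T)$ [1]. The best untuned population therefore loses a factor of $\sqrt d$, up to logarithms.

## 4 Linear Thompson sampling

Now suppose that each agent acts on a random draw from the public posterior. Agent $t$ maximizes $\langle\tilde\theta_t,a\rangle$ over the menu, where $\tilde\theta_t\sim N(\hat\theta_{t-1},s^2V_{t-1}^{-1})$. This is linear Thompson sampling. For $s=1$, the draw comes from the exact posterior under the prior $N(0,I)$.

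**Theorem 5.** *Fix $d\ge2$ and $s>0$. The worst-case expected regret of linear Thompson sampling is*
$$\tilde\Theta\Big(T^{\min\left\{1,\ \frac12+\frac{d-1}{4s^2}\right\}}\Big).$$
*If $s^2<(d-1)/2$, the conclusion of Theorem 3 holds. If $s$ may depend on $T$, then regret $\tilde O(\sqrt T)$ requires $s^2=\Omega(\log T/\log\log T)$.*

Exact posterior sampling therefore has worst-case regret $\tilde\Theta(T^{3/4})$ for $d=2$ and $\tilde\Theta(T)$ for $d\ge3$. For $d\ge4$ it can fail forever. These failures occur with a correctly specified likelihood, a parameter in the unit ball, and at most two actions per round.

## 5 Limitations and open problems

Theorems 2, 3 and 4(b) use menus that depend on the public history and on $\theta_*$. Our agents draw no inferences from the choice of menu. We have not optimized constants, and $p_0$ is very small. Three questions remain.

1. What is the regret when arbitrary menus are fixed in advance? Proposition 1 covers only finite catalogues.
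2. Can learning fail forever at the threshold $s^2=(d-1)/2$? This includes exact posterior sampling in dimension three.
3. What replaces the constant $d-1$ for nonlinear reward classes?

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] M. Abeille, D. Janz, C. Pike-Burke. When and why randomised exploration works (in linear bandits). ALT, 2025.

[3] M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.

[4] S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

[5] K. Banihashem, M. Hajiaghayi, S. Shin, A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

[6] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

[7] F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. Preprint, 2026.

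[8] N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

[9] T. Jin, K. Jang, N. Cesa-Bianchi. Sparsity-agnostic linear bandits with adaptive adversaries. arXiv:2406.01192, 2024.

[10] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

[11] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

[12] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, 1982.

[13] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.

[14] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

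[15] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. Mathematics of Operations Research, 2014.

[16] A. Slivkins, Y. Xu, S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

[17] S. Vaswani, A. Mehrabian, A. Durand, B. Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. AISTATS, 2020.

[18] J. Whitehouse, Z. S. Wu, A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2023.

## A Notation

We write
$$\delta_t=\hat\theta_t-\theta_*,\qquad S_t=\sum_{i\le t}\varepsilon_iA_i,\qquad M_t=V_t\delta_t=S_t-\theta_*.$$
Thus $\beta_t^2=\|M_t\|_{V_t^{-1}}^2$. We drop the time index when referring to current values. The $i$-th coordinate of a vector $v$ is $v(i)$, and $v^\circ$ is the vector of its first $d-1$ coordinates.

When an item may be chosen repeatedly, we draw its noise sequence in advance and write $\Sigma_n$ for the sum of the first $n$ terms. This does not change the law of the process, and the sequence is independent of the optimism levels.

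We use two standard facts. The elliptical potential lemma [1, Lemma 11] gives
$$\sum_{t\le T}w_t(A_t)^2\le2d\log(1+T/d)\le3dL.\tag{2}$$
On the menu $\{u_1,-u_1\}$, every learner has expected regret at least $c\sqrt T$ for one of the parameters $\pm u_1/\sqrt T$ [14, Theorem 24.1]. Hence
$$R^*(T,d)\ge c\sqrt T.\tag{3}$$

## B Analysis of a population: upper bounds

### Proof of Theorem 1

Condition on the history and the menu in round $t$. Write $\beta=\beta_{t-1}$, $w=w_t$ and $Z=Z_t$. Let $a^z$ be the choice of an agent with optimism $z$, and let $\Delta(a)$ be the regret of item $a$. Let $v_t$ be the conditional expectation of $w(A_t)^2$.

**Comparison with optimism $\beta$.** This step follows Jin et al. [9]. Adding the optimality inequalities of $a^z$ and $a^{z'}$ gives
$$(z-z')\big(w(a^z)-w(a^{z'})\big)\ge0.$$
So $w(a^z)$ is nondecreasing in $z$, and
$$v_t\ge q(\beta)\,w(a^\beta)^2.\tag{4}$$
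By (1), the best mean reward is at most $\langle\hat\theta,a^\beta\rangle+\beta w(a^\beta)$. The agent weakly prefers $A_t$ to $a^\beta$. Applying (1) to $A_t$ then gives
$$\Delta(A_t)\le(\beta-Z)\,w(a^\beta)+(\beta+Z)\,w(A_t).$$
If $Z\ge\beta$, this yields $\Delta(A_t)\le2\min\{1,Z^+w(A_t)\}$. If $Z<\beta$, then $w(A_t)\le w(a^\beta)$, and so $\Delta(A_t)\le(2\beta+Z^-)w(a^\beta)$.

**Rounds with $Z_t<\beta_{t-1}$.** By (4) and Cauchy–Schwarz, the conditional expected regrets from these rounds sum to at most
$$\min\Big\{2T,\ (2B+m)\sqrt{T\textstyle\sum_tv_t/q(B)}\Big\},$$
read as $2T$ if $q(B)=0$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(v_i/2-w_i(A_i)^2)$ is a supermartingale. Markov's inequality and (2) give $\sum_tv_t\le8dL$ with probability at least $1-1/T$. These rounds therefore contribute at most $2+6\,\mathbb E\Psi_m(B)$.

**Rounds with $Z_t\ge\beta_{t-1}$.** Put $\rho=(\Gamma_T+\sqrt T)/\sqrt d$, so that $1\le\rho\le2T$ and $T\le d\rho^2$. For $z,w\ge0$,
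$$\min\{1,zw\}\le\rho w^2+\min\{1,z^2/\rho\}.$$
For $1\le z\le\sqrt\rho$, the definition of $\Gamma_T$ gives $Tz^2q(z)\le\max\{\Gamma_T^2,\rho\Gamma_T\}\le d\rho^2$. Consequently,
$$T\,\mathbb E\min\{1,(Z^+)^2/\rho\}\le\frac T\rho\Big(1+\int_1^{\sqrt\rho}2zq(z)\,dz\Big)\le d\rho(1+\log\rho).$$
By (2), these rounds contribute at most
$$2d\rho\big(3L+1+\log(2T)\big)\le12d\rho L=12\sqrt d\,L(\Gamma_T+\sqrt T).$$

Finally, $\Psi_m$ is nondecreasing. By Lemma 1, $B$ is stochastically dominated by $r(X)$ for a standard exponential variable $X$. This gives the integral bound. ∎

### Proof of Proposition 1

Suppose that item $a$ has been chosen $n_a$ times, with noise sum $\Sigma_{a,n_a}$. Then
$$\|S\|_{V^{-1}}^2=\sup_x\big(2\langle x,S\rangle-\|x\|_V^2\big)\le\sum_{a:\,n_a>0}\frac{\Sigma_{a,n_a}^2}{n_a}.$$
Thus $B\le1+(\sum_aY_a)^{1/2}$, where the variables $Y_a=\max_{1\le n\le T}\Sigma_{a,n}^2/n$ are independent.

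For $\ell>1$, apply the Gaussian maximal inequality on each range $\ell^j\le n<\ell^{j+1}$. This gives
$$\mathbb P(Y_a>y)\le2(1+\log_\ell T)\,e^{-y/(2\ell)}.$$
It follows that $\mathbb Ee^{\nu B^2}=T^{o(1)}$ for every $0<\nu<1/2$.

Take $\sigma<s$ and $0<p<\min\{1,2\sigma^2\}$. The tail assumption gives
$$\Psi_m(B)\le T^{o(1)}\min\big\{T,\sqrt T\,e^{B^2/(4\sigma^2)}\big\}\le T^{1-p/2+o(1)}\,e^{pB^2/(4\sigma^2)}.$$
Also $\Gamma_T=O(\sqrt T)$. Apply Theorem 1, and let $\sigma\to s$ and $p\to\min\{1,2s^2\}$. ∎

## C Analysis of a population: lower bounds and rates

### Proof of Theorem 2

Take $\gamma=1/(8L)$ and run the adversary of Lemma 2 for $J=\lfloor T/(4d)\rfloor$ sweeps. For large $T$, this leaves $n\ge T/2$ rounds. Condition on the event in Lemma 2(i), and write $\lambda=\lambda_J$, $y=y_J$ and $b=\sqrt\lambda\,y$. Then
$$b\ge b_0:=\sqrt{(d-1)L-C_d'}$$
for a constant $C_d'\ge0$. Define $z_T^2=b_0^2-(d-1)-8$. If $q(z_T)>1/8$, the theorem follows from (3), so assume $q(z_T)\le1/8$.

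Let $N=\max\{1,\lceil4Tq(z_T)\rceil\}$ and $\rho=N^{-1/2}$. In every remaining round, offer the menu $\{0,\rho u_d\}$. Choosing $0$ costs $\gamma\rho$ and changes neither $V$ nor $\hat\theta$.

**The optimism needed to choose $\rho u_d$.** Suppose that $\rho u_d$ has been chosen $i\le N$ times. Only $V_{dd}$ and $M(d)$ have changed. By Lemma 4, the current values $\lambda'$ and $y'$ satisfy
$$\lambda'=\lambda+i\rho^2\le\lambda+1,\qquad\lambda'y'=\lambda y-\rho\Sigma_i.$$
An agent can choose $\rho u_d$ only if its index is nonnegative, that is, only if $Z_t\ge\sqrt{\lambda'}(y'-\gamma)$.

By Kolmogorov's inequality, $\max_{i\le N}|\rho\Sigma_i|\le2$ with probability at least $3/4$. Since $1/4\le y\le1$, we have $\gamma\le4\gamma y$ and $\lambda\ge\lambda y\ge b^2$. On this event, for large $T$,
$$\sqrt{\lambda'}(y'-\gamma)\ge\frac{\lambda y(1-4\gamma)-3}{\sqrt{\lambda+1}}\ge b\Big(1-4\gamma-\frac4{b^2}\Big)\ge b_0\Big(1-4\gamma-\frac4{b_0^2}\Big)\ge z_T.$$
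The last step follows by squaring and using $8\gamma b_0^2\le d-1$.

**Counting the optimists.** By Markov's inequality, with probability at least $3/4$, at most $4nq(z_T)\le\min\{N,n/2\}$ of the remaining agents have $Z_t\ge z_T$. If both events hold, induction over the rounds shows that only these agents can choose $\rho u_d$. At least $T/4$ agents then choose $0$. Hence
$$\mathbb ER_T\ge\frac{p_0}2\cdot\frac{\gamma\rho T}4\ge\frac cL\min\Big\{T,\sqrt{T/q(z_T)}\Big\}.\qquad∎$$

### Proof of Theorem 3

Fix $\gamma\in(0,1/8]$ such that $\kappa<(1-4\gamma)^2(d-1)$. By Lemma 2(ii), there is a deterministic $J_0\ge2$ such that, with probability at least $p_0/2$,
$$\sqrt{\lambda_j}\,(y_j-\gamma)\ge(1-4\gamma)\sqrt{\lambda_j}\,y_j\ge\sqrt{\kappa\log j}\qquad\text{for all }j\ge J_0.\tag{5}$$
We have $\sum_{j\ge2}q(\sqrt{\kappa\log j})\le\mathbb E\exp((Z^+)^2/\kappa)<\infty$. Increase $J_0$ until the sum over $j\ge J_0$ is at most $1/2$.

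After each sweep $j\ge J_0$, insert one round with the menu $\{0,u_d\}$. If an agent ever chooses $u_d$ in such a round, offer $\{0\}$ from then on. Until that happens, the inserted rounds do not affect the process of Lemma 2.

With probability at least $1/2$, independently of (5), the agent inserted after sweep $j$ has optimism below $\sqrt{\kappa\log j}$ for every $j\ge J_0$. On both events, all inserted agents choose $0$. Thus $R_T/T\to\gamma/d$ with probability at least $p_0/4$. ∎

### Proof of Theorem 4(a)

Fix $z\ge1$. If $z\le4\sqrt L$ or $Tq(z)<1$, the corresponding term of $\Gamma_T$ is at most $4\sqrt{LT}$, and (3) suffices.

Otherwise, let $N=\lfloor Tq(z)\rfloor$ and $\gamma=\min\{1,z/(2\sqrt N)\}$. Take $\theta_*=-\gamma u_1$ and always offer $\{0,u_1\}$. After $n<N$ choices of $u_1$, its index has the sign of
$$Z_t+\frac{\Sigma_n-\gamma n}{\sqrt{n+1}}.$$
With probability at least $1-Te^{-2L}\ge2/3$, we have $\Sigma_n>-2\sqrt{L(n+1)}$ for all $n<N$. On this event, every agent with $Z_t\ge z$ chooses $u_1$ until it has been chosen $N$ times.

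A binomial variable is at least the floor of its mean with probability at least $1/2$. So, independently, there are at least $N$ such agents with probability at least $1/2$. Therefore
$$\mathbb ER_T\ge\gamma N/3\ge c\min\big\{Tq(z),\,z\sqrt{Tq(z)}\big\}.\qquad∎$$

### Proof of Theorem 4(b)

Let $\theta_*=u_1$, $k=d-2\ge d/3$ and $D=dL$. Set
$$n=\lceil T^{1/4}\rceil,\qquad b=\frac{\sqrt D}7,\qquad z=\frac b8,\qquad N=\lceil4T\bar q\rceil,\qquad\omega^2=\frac D{216N}.$$
The assumptions give $D\le T^{1/8}$ and $n\ge D^2$. For large $C$, they also give $b\ge8$ and $2n\le T/2$.

We use the following observation. If the compression of $V$ to a subspace of dimension at least $k$ has trace at most $\tau$, then the subspace contains a unit vector $f$ with
$$w(f)^2\ge1/(f^\top Vf)\ge k/\tau.\tag{6}$$

**Creating the error.** Offer $\{u_1\}$ for $n$ rounds. In the $j$-th of the next $n$ rounds, offer a single unit vector $f\perp\theta_*,\delta$ with $w(f)^2\ge k/(d+j)$. Such a vector exists by (6), because the compression of $V$ to $\theta_*^\perp$ has trace at most $d+j$.

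Let $\varepsilon_j'$ be the noise in these rounds. By Lemma 3, at their end
$$\beta^2\ge Y:=\sum_{j\le n}\frac{k\,(\varepsilon'_j)^2}{2d+j}.$$
We have $\mathbb EY\ge k\log(n/(3d))\ge kL/8$ and $\operatorname{Var}Y\le k$. By Chebyshev's inequality, $\beta^2\ge kL/16\ge b^2$ with probability at least $4/5$.

From now on, the adversary *stops*, offering $\{0\}$ forever, as soon as one of the following holds:

- $\beta<b$;
- $|\langle\theta_*,M\rangle|>4\sqrt n$;
- the decoy defined below has been chosen $N$ times.

**The menus.** Before stopping, consider $\theta_*$ and $\delta$ in the inner product defined by $V$. Their norms are at least $\sqrt n$ and $b$, and their cosine has absolute value at most $4/b\le1/2$. Hence there are vectors $p,p'$ with
$$\langle\theta_*,p\rangle=\langle\delta,p'\rangle=1,\qquad\langle\delta,p\rangle=\langle\theta_*,p'\rangle=0,\qquad w(p)\le\frac2{\sqrt n},\qquad w(p')\le\frac2b.$$
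Indeed, take $p=Vx/\|x\|_V^2$, where $x$ is the component of $\theta_*$ that is $V$-orthogonal to $\delta$, and define $p'$ symmetrically.

By (6), choose a unit vector $f\perp\theta_*,\delta$ with $w(f)^2\ge k/\operatorname{tr}V$. Offer the menu $\{0,g,h\}$, where the good item and the decoy are
$$g=z\omega\,(p/2-p'),\qquad h=-z\omega\,p+\ell f.$$
Here $\ell\ge0$ is chosen so that $w(h)=\omega$. This is possible by continuity, since $w(z\omega p)\le2z\omega/\sqrt n<\omega/\sqrt k$.

**The agents' choices.** The decoy satisfies $\langle\delta,h\rangle=0$ and has index $(Z_t-z)\omega$. The good item satisfies
$$\langle\theta_*,g\rangle=\frac{z\omega}2,\qquad\langle\hat\theta,g\rangle=-\frac{z\omega}2,\qquad w(g)\le\omega\Big(\frac z{\sqrt n}+\frac14\Big)<\frac\omega2.$$
Its index is therefore strictly below $\max\{0,(Z_t-z)\omega\}$, so nobody chooses it. Each round costs at least $z\omega/2$. Only agents with $Z_t\ge z$ choose the decoy, and $\beta$ does not decrease, by Lemma 3.

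**The items lie in the unit ball.** Every vector satisfies $\|a\|^2\le w(a)^2\operatorname{tr}V$. Also $\ell\,w(f)\le2\omega$, by the triangle inequality. Hence $\|h\|\le3\omega\sqrt{\operatorname{tr}V/k}$, and each choice of the decoy multiplies $\operatorname{tr}V$ by at most $1+27\omega^2/d$. Before stopping,
$$\operatorname{tr}V\le3n\,e^{27N\omega^2/d}=3nT^{1/8}\le6T^{3/8}.$$
Since $\omega^2\le T^{-3/8}/864$, both $g$ and $h$ have norm below one.

**The probability of stopping.** The martingale $\langle\theta_*,M_t\rangle$ has second moment at most $1+n+Nz^2\omega^2\le3n$. By Doob's inequality, its absolute value ever exceeds $4\sqrt n$ with probability at most $3/16$. By Markov's inequality, the probability that at least $N$ agents have $Z_t\ge z$ is at most $1/4$.

The adversary thus never stops with probability at least $1-\frac15-\frac3{16}-\frac14>\frac13$. Using $N\le5T\bar q$, we obtain
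$$\mathbb ER_T\ge\frac13\cdot\frac T2\cdot\frac{z\omega}2\ge c\,D\sqrt{T/\bar q}.\qquad∎$$

### Proof of Corollary 1

We have $q(z_T)=T^{-(d-1)/(2s^2)+o(1)}$, so Theorem 2 gives the lower bound. If $s^2\le(d-1)/2$, the upper bound is the trivial bound $2T$.

Otherwise, choose $\sigma<s$ with $\sigma^2>1/2$. Then $q(z)^{-1/2}=O(e^{z^2/(4\sigma^2)})$ for $z\ge0$. Uniformly in $x\ge0$,
$$\Psi_m(r(x))\le L^{O(1)}\,T^{\frac12+\frac{d-1}{4\sigma^2}}\,(1+x)\exp\Big(\frac{(1+1/L)\,x}{2\sigma^2}\Big).$$
For large $T$, the integral of the last two factors against $e^{-x}$ is bounded by a constant. Since $\Gamma_T=O(\sqrt T)$, Theorem 1 gives the claim as $\sigma\to s$.

For $P=N(0,s^2)$ and $z\ge0$, we have $q(z)\asymp e^{-z^2/(2s^2)}/(1+z)$. Both calculations then apply with $\sigma=s$, losing only powers of $L$. ∎

### Proof of Corollary 2

Since $r(x)^2\le CdL(1+x)$, the integral in Theorem 1 is $O((dL)^{1+\alpha/4}\sqrt T)$.

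If $\alpha\ge2$, then $\Gamma_T=O(\sqrt T)$, so this also bounds the regret. In the stated range $\bar q=O((dL)^{-\alpha/2})$, and Theorem 4(b) gives the matching lower bound.

If $\alpha<2$, the two terms in $\Gamma_T$ balance at $z\asymp T^{1/(2+\alpha)}$. Thus $\Gamma_T\asymp T^{2/(2+\alpha)}$, and Theorems 1 and 4(a) give the claim. ∎

### Proof of Corollary 3

By Theorem 4(a), $\Gamma_T=\tilde O(\sqrt T)$. For $z\ge1$, the definition of $\Gamma_T$ gives
$$q(z)\le\max\big\{\Gamma_T^2/(Tz^2),\ \Gamma_T/T\big\}.$$
Taking $T=\lceil z^4\rceil+2$ shows that $q(z)\le z^{-2}(\log z)^{O(1)}$ for large $z$. Substituting this into Theorem 4(b) proves the claim. ∎

## D Analysis of Thompson sampling

### Proof of Theorem 5

Let $q$ be the tail function of $N(0,s^2)$.

**Lower bounds.** In the constructions for Theorems 2 and 3, every menu is a singleton or has the form $\{0,\rho u_d\}$ with $\rho>0$. On these menus, Thompson sampling acts as an agent with optimism
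$$Z_t=\langle\tilde\theta_t-\hat\theta_{t-1},u_d\rangle/w_t(u_d).$$
These variables are i.i.d. $N(0,s^2)$ and independent of the noise. Since (3) holds for every learner, both theorems apply. The moment condition of Theorem 3 holds for any $\kappa\in(2s^2,d-1)$.

Using $q(z)\le e^{-z^2/(2s^2)}$, Theorem 2 gives the lower bound
$$\frac cL\min\Big\{T,\ \sqrt T\exp\Big(\frac{(d-1)L-C_d}{4s^2}\Big)\Big\}.$$
Its constants do not depend on $s$. This proves the lower bound on the rate, and also the claim about horizon-dependent $s$.

**Upper bound.** We use the unsaturated-action argument of Agrawal and Goyal [4], applied to second moments. Fix a round and keep the notation of Appendix B. Let $W=s(\sqrt d+\sqrt{2\log(2T)})$. By Gaussian concentration, the event $\mathcal E=\{\|\tilde\theta-\hat\theta\|_V\le W\}$ has probability at least $1-1/(2T)$. On $\mathcal E$,
$$|\langle\tilde\theta-\theta_*,a\rangle|\le(\beta+W)\,w(a)\qquad\text{for all }a.\tag{7}$$

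Let $\mathcal G$ be the set of items with $\Delta(a)\le(\beta+W)w(a)$. It contains an optimal item $a^*$. Let $\bar a$ minimize $w$ over $\mathcal G$.

Suppose that $q(\beta)\ge1/T$. By (1), with probability at least $q(\beta)/2$, both $\mathcal E$ and $\langle\tilde\theta,a^*\rangle\ge\langle\theta_*,a^*\rangle$ hold. In that case (7) implies $A_t\in\mathcal G$. Hence $v_t\ge q(\beta)w(\bar a)^2/2$.

On $\mathcal E$, comparing $A_t$ with $\bar a$ through (7) gives $\Delta(A_t)\le(\beta+W)(2w(\bar a)+w(A_t))$. The conditional expected regret of the round is therefore at most
$$4(\beta+W)\sqrt{v_t/q(\beta)}+1/T.$$

When $q(B)\ge1/T$, sum these bounds as in the proof of Theorem 1. When $q(B)<1/T$, the sum of the conditional expected regrets is at most $2T=2\Psi_{W+1}(B)$. Together,
$$\mathbb ER_T\le3+12\,\mathbb E\Psi_{W+1}(B).$$
Since $W=O(\sqrt L)$, Lemma 1 and the calculation for Corollary 1 finish the proof. ∎

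## E Supporting lemmas

**Lemma 3.** *Suppose that $\langle\delta_{t-1},A_t\rangle=0$, and let $w=w_t(A_t)$. Then*
$$\beta_t^2=\beta_{t-1}^2+\frac{w^2}{1+w^2}\,\varepsilon_t^2,\qquad\delta_t=\delta_{t-1}+\varepsilon_tV_t^{-1}A_t.$$
*Moreover, $\|V_t^{-1}A_t\|^2\le\operatorname{tr}V_{t-1}^{-1}-\operatorname{tr}V_t^{-1}$.*

*Proof.* Orthogonality gives $V_t\delta_{t-1}=M_{t-1}$. Since $M_t=M_{t-1}+\varepsilon_tA_t$, the formula for $\delta_t$ follows. Taking its inner product with $M_t$ gives $\beta_t^2=\beta_{t-1}^2+\varepsilon_t^2A_t^\top V_t^{-1}A_t$. By the Sherman–Morrison formula,
$$V_t^{-1}A_t=\frac{V_{t-1}^{-1}A_t}{1+w^2},\qquad\operatorname{tr}V_{t-1}^{-1}-\operatorname{tr}V_t^{-1}=\frac{\|V_{t-1}^{-1}A_t\|^2}{1+w^2}.$$
The remaining claims follow. ∎

**Lemma 4.** *Write $V=\begin{pmatrix}U&v\\v^\top&V_{dd}\end{pmatrix}$ and $\lambda=1/(V^{-1})_{dd}$. Then*
$$\lambda=V_{dd}-v^\top U^{-1}v,\qquad\lambda\,\delta(d)=M(d)-v^\top U^{-1}M^\circ,\qquad\beta^2=\|M^\circ\|_{U^{-1}}^2+\lambda\,\delta(d)^2.$$

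*Proof.* The first identity is the Schur complement formula. For the other two, substitute $M^\circ=U\delta^\circ+\delta(d)v$ and $M(d)=v^\top\delta^\circ+V_{dd}\,\delta(d)$. ∎

### Proof of Lemma 1

We use the method of mixtures [1] with a grid of priors. Let $G_t=V_t-I$ and $\rho\ge1$. Average the martingale $\exp(\langle v,S_t\rangle-\|v\|_{G_t}^2/2)$ over $v\sim N(-\theta_*/\rho,I/\rho)$. The result is the nonnegative martingale
$$\det(I+G_t/\rho)^{-1/2}\exp\Big(\tfrac12\|M_t\|_{(G_t+\rho I)^{-1}}^2-\frac{\|\theta_*\|^2}{2\rho}\Big),$$
which has mean one. Apply Ville's inequality for each $\rho\in\{e^j:0\le j\le\lfloor L\rfloor\}$. This grid has at most $2L$ points. With probability at least $1-e^{-x}$, for all $t$ and all grid points,
$$\|M_t\|_{(G_t+\rho I)^{-1}}^2\le1+\log\det(I+G_t/\rho)+2x+2\log(2L).\tag{8}$$

Fix $t<T$, and let $\mu\in[1,T]$ be the smallest eigenvalue of $V_t$. Choose the largest grid point $\rho\le1+\mu/L$. Then $G_t+\rho I\preceq(1+1/L)V_t$, so the left side of (8) is at least $\beta_t^2/(1+1/L)$.

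This choice also gives $e\rho>\mu/L$. The smallest eigenvalue of $I+G_t/\rho$ is therefore at most $4L$, and the other $d-1$ eigenvalues are at most $T$. So the right side of (8) is at most $(d-1)L+2x+3\log L+4$. ∎

### Proof of Lemma 2

Let $k=d-1$ and $n_0=1024$.

**Initial rounds.** Offer $\{u_d\}$ for $n_0$ rounds, and offer $\{u_i\}$ for $dn_0$ rounds for each $i\le k$. Let $t_0$ be the last of these rounds. Then $V_{t_0}$ is diagonal, $\operatorname{tr}V_{t_0}^{-1}\le2/n_0$, and the coordinates of $\delta_{t_0}$ are independent Gaussians.

We have $\mathbb E\|\delta_{t_0}^\circ\|^2\le1/n_0$. The last coordinate has mean $-\gamma/(n_0+1)$ and variance $n_0/(n_0+1)^2$. Hence the event
$$\|\delta_{t_0}^\circ\|\le\tfrac18,\qquad-\tfrac12\le\delta_{t_0}(d)\le-\tfrac38$$
has probability at least an absolute constant, which we call $2p_0$. Condition on any history in this event. Outside it, the adversary offers $\{0\}$ forever.

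**Sweeps.** In round $i\le k$ of sweep $j$, offer the single item
$$a=\frac1{\sqrt2}\Big(u_i-\frac{\delta(i)}{\delta(d)}\,u_d\Big),$$
and let $\varepsilon_{j,i}$ be the noise in that round. This item is orthogonal to $\delta$. If ever $\|\delta_t-\delta_{t_0}\|>1/8$, stop and offer $\{0\}$ forever. Before stopping,
$$|\delta(i)|\le\tfrac14\le-\delta(d)\le\tfrac58.$$
So $\|a\|\le1$, and $y_j=-\delta(d)$ lies in the required range.

By Lemma 3, $\delta_t-\delta_{t_0}$ is a martingale with second moment at most $\operatorname{tr}V_{t_0}^{-1}\le2/n_0$. By Doob's inequality, the adversary ever stops with probability at most $1/8$.

**Growth of the error.** Suppose that the adversary has not stopped. After $j$ sweeps, the upper-left $k\times k$ block of $V$ equals $\nu_jI$, where $\nu_j=1+dn_0+j/2$. For an item in sweep $j$, Cauchy–Schwarz gives
$$\tfrac12=\langle a,u_i\rangle^2\le w(a)^2\,\nu_{j-1}.$$
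Hence $w(a)^2/(1+w(a)^2)\ge1/(2\nu_j)$. Define, on all sample paths,
$$Y_J=\sum_{j\le J}\sum_{i\le k}\frac{\varepsilon_{j,i}^2}{2\nu_j},\qquad H_J=M_{t_0}^\circ+\frac1{\sqrt2}\sum_{j\le J}(\varepsilon_{j,1},\dots,\varepsilon_{j,k}).$$
After $J$ sweeps without stopping, we have $M^\circ=H_J$, and Lemma 3 gives $\beta^2\ge Y_J$. By Lemma 4,
$$\lambda_Jy_J^2\ge Y_J-\|H_J\|^2/\nu_J.\tag{9}$$

The summands of $Y_J$ are independent, with
$$\mathbb EY_J=\sum_{j\le J}\frac k{2\nu_0+j}\ge k\log J-C_d,\qquad\operatorname{Var}Y_J\le\frac k{\nu_0}\le\frac1{n_0}.$$
By Kolmogorov's inequality, $\sup_J|Y_J-\mathbb EY_J|\le1$ with probability at least $1-1/n_0$.

For (i), note that $\|M_{t_0}^\circ\|\le\nu_0$. Thus $\mathbb E\|H_J\|^2\le\nu_0^2+kJ/2\le(\nu_0+k)\nu_J$. The last term of (9) is therefore at most $8(\nu_0+k)$ with probability at least $7/8$.

For (ii), the law of the iterated logarithm gives $\|H_J\|^2/\nu_J=O(\log\log J)$ almost surely.

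In both cases the required events hold together with conditional probability at least $1/2$, and hence with unconditional probability at least $p_0$. ∎
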